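\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{algo}{Algorithm}

\newcommand{\RR}{\mathbb R}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cV}{\mathcal V}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\cR}{\mathcal R}
\newcommand{\cN}{\mathcal N}
\newcommand{\pto}{\stackrel{p}{\to}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{Correcting Arbitrarily Strong Confounding via\\ Redundant Selections of Background Variables}
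\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a target $Y$, a vector $X$ of $d$ candidate causes, and several datasets that record different selections of many background features. Chen, Minorics and Janzing proposed to detect causal influence from the stability of regression coefficients across such datasets. Their theorem assumes spherically symmetric background effects, and confounding so weak that the regression bias vanishes. We determine when the second assumption can be dropped. To the graph of jointly recorded features we attach an integer $\kappa$, its redundancy. For generic loadings, an unknown number of latent factors and $d\le3$, a valid and consistent test under arbitrary hidden confounding exists if and only if $\kappa>d$. For larger $d$, our sufficiency result needs one more rank condition. Above the threshold we construct corrected coefficients whose stability statistic tends to zero exactly when $X$ causes $Y$. The resulting test is valid for every finite number of features, and for sufficiently dense designs the estimator is exactly minimax. Two randomly selected features per dataset suffice for any fixed number of factors.
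\end{abstract}

\section{Introduction}

A dependence between two variables may come from the influence of one on the other or from a common cause \cite{reichenbach}. Time order often rules out $Y\to X$. It then remains to separate the effect of $X$ on $Y$ from confounding, and this requires assumptions whenever some confounders are unrecorded.

Chen, Minorics and Janzing \cite{cmj} study this problem when there are $q$ background features $W$, which share $r$ latent factors with $X$. Each of $m$ datasets records $(Y,X,W_{S_j})$ for some subset $S_j$. Their main result, Theorem 4.3 of \cite{cmj}, asserts that the average of the $m$ regression coefficients of $X$ is consistent, and that a measure $\cV$ of their variability tends to zero exactly when $X$ causes $Y$. It rests on spherical symmetry of the effects of $W$ on $Y$, a moment bound, and a trace condition that limits the confounding.

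Under these conditions, the mean squared bias of the individual regressions already tends to zero. The theorem therefore does not cover confounding that persists. We treat that case, in the same model and under the same prior. The unrecorded features may be chosen adversarially and may depend on the factors with any strength. What decides the problem is which \emph{pairs} of features are recorded together. Our contributions are the following.

\begin{enumerate}
\item We give necessary and sufficient conditions for the original coefficients. They show that the trace condition cannot be relaxed for those coefficients. We also show that the null limit stated in \cite{cmj} is incorrect in general (Proposition~\ref{prop:old}, Example~\ref{ex:old}).
\item For generic loadings, we replace the trace condition by a condition on the sets $S_j$, and we prove a converse that applies to all procedures (Theorem~\ref{thm:main}). The two match for $d\le3$. The prior only needs $\|\gamma\|^2=o_p(q)$, and $r$ need not be known.
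\item We obtain tests and confidence sets that are valid for every $q$ (Theorem~\ref{thm:test}). We also prove a minimax lower bound, which our estimator attains, constant included, for sufficiently dense designs (Theorem~\ref{thm:minimax}).
\end{enumerate}

\section{Related work}

{\bf Coefficient stability:} Sensitivity analyses bound omitted variable bias by comparing unobserved with observed controls \cite{aet,oster,ch}. Diegert, Masten and Poirier \cite{dmp} assess such comparisons when the observed controls are a random subset of all controls. We assume no relation between the loadings of recorded and unrecorded features. The spherical prior comes from \cite{js,cmj}.

{\bf Correcting hidden confounding:} Factor-based corrections typically use sparse effects or negative controls, with all covariates recorded jointly \cite{wzho,gcb}. Proximal methods use two groups of proxies with exclusion restrictions \cite{kp,mgt}, and recent versions allow some proxies to be invalid \cite{yst,rst}. The usual linear proximal formula needs all cross-covariances between two groups of $r$ proxies. The latent-factor half-trek criterion \cite{bdsw} also works with low-rank submatrices. In our setting every feature affects $Y$ directly, and no such block of cross-covariances need be observed. Treating direct effects as mean-zero noise is an idea from the literature on invalid instruments \cite{kolesar,bowden}.

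{\bf Factor analysis and rigidity:} With $N>r$ jointly recorded variables, the noise variances of a generic $r$-factor model are identified when $\binom{N-r}{2}>r$ \cite{btb}; see \cite{shapiro} for local identification and \cite{apm} for merging datasets. Our identification step extends this result to arbitrary families of datasets that share $X$, including families that leave most of the model unidentified. We use the stress matrices of Connelly \cite{connelly}, which were brought to matrix completion in \cite{sc,jjt}. Lemma~\ref{lem:fiber} is Connelly's principle, and Lemma~\ref{lem:cone}(a) is a form of the coning operation from that literature. Garamv\"olgyi \cite{gar} uses stresses to determine a single unobserved distance. Our additions are the threshold $\kappa>d$, its statistical converse, and the resulting inference.

\section{Notions and Problem Setup}

{\bf Notations.} A set used as a subscript selects coordinates or rows. We write $e_i$ for a standard basis vector, $\|\cdot\|_F$ for the Frobenius norm, $x_+=\max(x,0)$, and $M^+=(M^\top M)^{-1}M^\top$. The support of a subspace is the set of coordinates on which it does not vanish. A matrix is \emph{generic} if its entries are algebraically independent over $\QQ$. Lebesgue-almost every matrix is generic.

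{\bf Problem Setup.} We use the structural equation model of \cite{cmj}:
\begin{equation}\label{eq:sem}
W\leftarrow AZ+N_w\in\RR^q,\qquad X\leftarrow BZ+N_x\in\RR^d,\qquad Y\leftarrow\beta^\top X+\gamma^\top W+N_y .
\end{equation}
Here $Z\in\RR^r$, $N_w$, $N_x$ and $N_y$ are independent and centered, with positive diagonal covariance matrices. After rescaling, $\Cov(Z)=I_r$. The tasks are to decide whether $\beta\neq0$ and to estimate $\beta$.

The sets $S_1,\dots,S_m$ form the \emph{design}. Let $O=\bigcup_jS_j$, $p=|O|$ and $H=O^c$. The \emph{observed part} of the model is
\[
\theta=(L,D_x,D),\qquad L=\begin{pmatrix}B\\A_O\end{pmatrix},\quad D_x=\Cov(N_x),\quad D=\Cov((N_w)_O).
\]
The \emph{hidden part} consists of $A_H$, the variances of $(N_w)_H$, and $\sigma_y^2=\Var(N_y)$. We call it bounded if all these numbers are bounded uniformly in $q$. Both parts are unknown.

As in \cite{cmj}, we work with population covariances, computed given $\gamma$. Probabilities refer to $\gamma$. Put
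\[
\Sigma=\Cov((X,W_O))=LL^\top+\diag(D_x,D),\qquad T=(T_X,T_O)=\Cov((X,W_O),Y).
\]
Let $\cE$ be the graph on $O$ that joins two features when some $S_j$ contains both. Let $\cE^+$ be obtained by adding the $d$ coordinates of $X$, each joined to all other vertices. The \emph{observed covariances} are $T$, $\Var(Y)$, and the entries of $\Sigma$ on the diagonal and on the edges of $\cE^+$.

\begin{assumption}\label{as}
(i) $\gamma$ is spherically symmetric and almost surely nonzero. (ii) $L$ is generic and $r\ge d$.
\end{assumption}

We write $\tau^2=\|\gamma\|^2/q$ and $n=r-d$. By (i), $\gamma/\|\gamma\|$ is uniform on the sphere and independent of $\tau$, so $\EE[\gamma\gamma^\top\mid\tau]=\tau^2I$. Part (ii) does not restrict the hidden part. The case $r<d$ is simpler and is discussed in Appendix~\ref{apd:small}.

\section{Identifying causal drivers under arbitrarily strong confounding}

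We first explain why the original coefficients cannot handle persistent confounding. We then construct corrected coefficients and state the main result, Theorem~\ref{thm:main}. Proofs are in the appendices.

{\bf The problem of shared bias:} The coefficient of $X$ in the regression of $Y$ on $(X,W_{S_j})$ is $\hat\beta_j=\beta+C_j\gamma$. Column $i$ of $C_j$ is the coefficient of $X$ in the regression of $W_i$ on $(X,W_{S_j})$. With bars denoting averages over $j$, define
\begin{equation}\label{eq:V}
\cV=1-\frac{\|\bar\beta\|^2}{m^{-1}\sum_j\|\hat\beta_j\|^2},\qquad
\mu=\|\bar C\|_F^2,\qquad \nu=\frac1m\sum_j\|C_j-\bar C\|_F^2 .
\end{equation}
The trace condition of \cite{cmj} is $\mu+\nu=o(q)$. The stated conclusions are that $\bar\beta\pto\beta$, that $\cV\pto0$ if $\beta\ne0$, and that $\cV$ tends to a positive constant if $\beta=0$.

\begin{proposition}\label{prop:old}
Under Assumption~\ref{as}(i), the following hold along any sequence of models and designs.
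\begin{enumerate}
\item[(a)] $\bar\beta-\beta\pto0$ if and only if $\tau^2\mu\pto0$.
\item[(b)] For fixed $\beta\neq0$, both $\bar\beta\pto\beta$ and $\cV\pto0$ hold if and only if $\tau^2(\mu+\nu)\pto0$.
\item[(c)] For $\beta=0$ and $\mu+\nu>0$, we have $\cV\pto0$ if and only if $\nu/(\mu+\nu)\to0$.
\end{enumerate}
\end{proposition}

When $\|\gamma\|$ is of order one, (b) recovers the first two conclusions of \cite{cmj} and shows that the trace condition is necessary for them. The third conclusion can fail.

\begin{example}\label{ex:old}
Take $d=r=1$, $B=1$, unit noise variances, and all entries of $A$ equal to $a>0$. Let the $S_j$ partition the features into $m\ge2$ sets of size $k$. Then
\[
\hat\beta_j=\beta+\frac{a}{2+ka^2}\sum_{i\notin S_j}\gamma_i .
\]
For $\beta=0$ the statistic $\cV$ is scale invariant, so its law can be computed with Gaussian $\gamma$. Splitting the $m$ block sums into their mean and their deviations gives
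\[
\cV\sim\frac{\chi^2_{m-1}}{\chi^2_{m-1}+(m-1)^2\chi^2_1},
\]
with the same $\chi^2_{m-1}$ in both places and an independent $\chi_1^2$. For $a=q^{-1/2}$ the trace condition holds. Yet $\cV$ has a fixed nondegenerate law when $m$ is fixed, and $\cV\pto0$ when $m\to\infty$. For $a=1$ and fixed $k$, the quantity $\mu$ has order $q$, so $\bar\beta$ is inconsistent when $\|\gamma\|=1$.
\end{example}

The biases here depend on the \emph{omitted} coordinates of $\gamma$, which are nearly the same for all datasets. We will construct coefficients whose errors depend only on the \emph{recorded} coordinates.

{\bf The redundancy of a design:} Let the rows of a matrix $U$ be indexed by the vertices of a graph $\cG$. A \emph{stress} is a symmetric matrix $\Omega$ with $\Omega U=0$ that vanishes on the diagonal and on all non-edges. The stresses form a vector space $\cS(\cG,U)$. Let $\cR(\cG,U)$ be the span of all columns of all stresses.

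\begin{definition}[Redundancy]
For a generic $U\in\RR^{p\times n}$, put
\[
\kappa=\dim\cS(\cE,U),\qquad s=\dim\cR(\cE,U).
\]
We call $\kappa$ the redundancy of the design. If $n=0$, the condition $\Omega U=0$ is void.
\end{definition}

Both numbers are obtained by linear algebra over a field of rational functions, so they depend only on $\cE$ and $n$. Section~\ref{sec:designs} shows that $|\cE|-np\le\kappa\le\binom s2$. In particular,
\begin{equation}\label{eq:auto}
\kappa>d\ \text{ implies }\ s>d\qquad\text{whenever } d\le3 \text{ or } \kappa>\tbinom d2 .
\end{equation}

{\bf Corrected coefficients:} A \emph{fit} is a triple $(L',D_x',D')$, with positive diagonal $D_x'$ and $D'$, that reproduces the observed entries of $\Sigma$. It is \emph{minimal} if $L'$ has as few columns as possible. Fits do not involve $Y$ or $\gamma$, and minimal fits need not be unique.

\begin{definition}[Corrected stability statistic]\label{def:stat}
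Choose any minimal fit, and abstain if $\cS(\cE^+,L')=0$. Otherwise let $B'$ and $A'_O$ be the blocks of $L'$, let the columns of $B'_\perp$ be an orthonormal basis of $\ker B'$, and put
\[
F=\Sigma_{OX}(\Sigma_{XX}-D_x')^{-1},\qquad \cR=\cR(\cE,A_O'B'_\perp).
\]
Abstain if $\dim\cR\le d$. Let $\Lambda$ be a positive diagonal matrix not depending on $\gamma$; unless stated otherwise, $\Lambda=D'$. Let $P$ be the orthogonal projection onto $\Lambda\cR$, and define
\[
y=P\Lambda^{-1}(FT_X-T_O),\qquad M=P\Lambda^{-1}FD_x',\qquad
\tilde\beta=M^+y,\qquad \cV^*=1-\frac{\|M\tilde\beta\|^2}{\|y\|^2}.
\]
Finally, put $\Pi=MM^+$ and $\delta=\min\{1-\Pi_{ii}/P_{ii}:P_{ii}>0\}$.
\end{definition}

We will see that for $v\in\cR$ the variable $v^\top(FX-W_O)$ contains no contribution from $Z$, so it can serve as an instrument for $X$. For $d=1$, choose an orthonormal basis $o_1,\dots,o_s$ of $\Lambda\cR$ whose members make equal angles with $M$. The ratios $o_j^\top y/o_j^\top M$ are instrumental variable coefficients of this kind. Their average is $\tilde\beta$, and the statistic \eqref{eq:V} applied to them is exactly $\cV^*$.

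{\bf When causation is equivalent to stability:} We say that the weights are \emph{exact} if $\Lambda=D$ on the support of $\cR$. This is automatic when the $S_j$ are disjoint or $s=p-n$; see Proposition~\ref{prop:design}.

\begin{theorem}\label{thm:main}
Let the design be arbitrary, and let Assumption~\ref{as} hold.

\smallskip\noindent
(a) Suppose that $\kappa>d$ and $s>d$. Then the procedure does not abstain, $\dim\cR=s$, $M$ has rank $d$, and $\delta>0$. The following hold for every hidden part.
\begin{enumerate}
\item[(i)] For every $q$,
\[
\tilde\beta-\beta=-M^+\Lambda^{-1}D\gamma_O,\qquad
\EE\big[\|\tilde\beta-\beta\|^2\mid\tau\big]=\tau^2\|M^+\Lambda^{-1}D\|_F^2 .
\]
\item[(ii)] If $\beta=0$, the law of $\cV^*$ does not depend on $q$, the hidden part or the law of $\|\gamma\|$. It satisfies $\PP(\cV^*\le x)\le3(x/\delta)^{1/3}$ for $x>0$. With exact weights,
\[
\cV^*\sim\operatorname{Beta}\Big(\frac{s-d}2,\frac d2\Big).
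\]
\item[(iii)] Fix the design, $\theta$, $\Lambda$ and $\beta$, and let $q\to\infty$ with $\tau\pto0$. Then $\tilde\beta-\beta=O_p(\tau)$, and $\cV^*\pto0$ if and only if $\beta\ne0$.
\item[(iv)] Fix $\beta$, and let the design and $\theta$ vary. If the weights are exact, $s\to\infty$ and $s\tau^2/\lambda_{\min}(M^\top M)\pto0$, then $\tilde\beta\pto\beta$ and
\[
\cV^*\pto\begin{cases}0&\text{if }\beta\neq0,\\1&\text{if }\beta=0.\end{cases}
\]
\end{enumerate}

\noindent
(b) Suppose that $\kappa\le d$. Fix the design and $\theta$, let $Z$ and the noises be Gaussian, and let $\gamma\sim\cN(0,I_q/q)$. Let $\phi_q\in[0,1]$ be Borel functions of the observed covariances. Assume that $\EE\phi_q\to1$ for every fixed $\beta\ne0$ and every bounded hidden part. Then for every $\varepsilon>0$ there is a model with $\beta=0$, a fixed observed part with generic loadings, and a bounded hidden part, under which
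\[
\limsup_{q\to\infty}\EE\phi_q\ge1-\varepsilon .
\]
This model gives the same laws of all $(X,W_{S_j})$. It has $r$ factors if $\kappa<d$, and $r+1$ factors if $\kappa=d$. Moreover, no estimator of $\beta$ is consistent for all models of these two kinds.
\end{theorem}

Part (a) has no trace condition, and the hidden part does not enter the error at all. For $\|\gamma\|=O_p(1)$, a fixed finite design gives error $O_p(q^{-1/2})$, although all but finitely many features are unrecorded. The prior in (b) is the Gaussian prior of \cite[Appendix C]{cmj}. In Gaussian models the observed covariances determine the laws of the datasets, so (b) applies to every procedure.

The estimator is also quantitatively optimal. For $p\ge r$, put
\[
\Gamma=D_x^{-1}B(A_O^\top D^{-2}A_O)^{-1}B^\top D_x^{-1}.
\]

\begin{theorem}\label{thm:minimax}
Let Assumption~\ref{as} hold with $p\ge r$ and $q\ge p+r$. Let $Z$ and the noises be Gaussian, and let $\gamma\sim\cN(0,\rho^2I_q/q)$. Every estimator $\check\beta$, even one that uses the true $\theta$, satisfies
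\[
\sup_{\beta,\ \mathrm{hidden\ part}}\EE\|\check\beta-\beta\|^2\ \ge\ \frac{\rho^2}{q}\tr\Gamma .
\]
If $\kappa>d$ and $s=p-n>d$, then $(M^\top M)^{-1}=\Gamma$, and the risk of $\tilde\beta$ equals this bound.
\end{theorem}

Thus the rate in (iii) is optimal for every design covered by (a). Suppose that $s=p-n$, that $\|D_x^{-1}B\|_F$ is bounded, and that $A_O^\top D^{-2}A_O\succeq cpI$ for a constant $c>0$. Then the error is $O_p(\rho/\sqrt{pq})$, and the last condition in (iv) follows from $\tau\pto0$.

\section{Statistical testing for causal influence}

The level bound for the permutation test in \cite{cmj} includes a term for the error in estimating $\gamma$. At the population level, Theorem~\ref{thm:main} gives critical values that require no such estimate.

\begin{algo}\label{alg}
Fix $\alpha\in(0,1)$.
\begin{enumerate}
\item Apply Definition~\ref{def:stat}. If it abstains, do not reject, and report the confidence set $\RR^d$.
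\item Read off $r$ from the minimal fit. If the $S_j$ are disjoint or $s=p-n$, let $x_\alpha$ be the $\alpha$-quantile of $\operatorname{Beta}(\frac{s-d}2,\frac d2)$. Otherwise let $x_\alpha=\delta(\alpha/3)^3$.
\item Reject $\beta=0$ if $\cV^*<x_\alpha$. Report the confidence set
\[
\big\{b:\ \|M(\tilde\beta-b)\|^2\le(x_\alpha^{-1}-1)\|y-M\tilde\beta\|^2\big\}.
\]
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:test}
Under Assumption~\ref{as}, Algorithm~\ref{alg} has level at most $\alpha$ and coverage at least $1-\alpha$, for all designs, all $q$ and $r$, and all hidden parts. In the setting of Theorem~\ref{thm:main}(a)(iii), its power tends to one for every $\beta\ne0$.
\end{theorem}

Together with \eqref{eq:auto} and Theorem~\ref{thm:main}(b), this gives a complete criterion for $d\le3$. \emph{A test that is valid for generic loadings with any number $r\ge d$ of factors, and consistent at $\theta$ under arbitrary hidden confounding, exists if and only if $\kappa>d$.}

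Although the procedure is defined through exact fits, it tolerates sampling error.

\begin{proposition}\label{prop:sample}
In the setting of Theorem~\ref{thm:main}(a)(iii), take $\Lambda=I$. Then $\tilde\beta=\mathcal K(\Sigma)T$, where $\mathcal K$ is a rational function of the observed entries of $\Sigma$. It depends only on the design, $d$ and $r$, and it is regular at the true $\Sigma$. Suppose that each dataset has $\ell\to\infty$ i.i.d.\ rows whose fourth moments, given $\gamma$, are $O_p(1)$. Then substituting sample covariances gives an estimator with error $O_p(\ell^{-1/2}+\tau)$.
\end{proposition}

\section{Studies of particular designs}\label{sec:designs}

\begin{proposition}\label{prop:design}
\begin{enumerate}
\item[(a)] Every design satisfies $|\cE|-np\le\kappa\le\binom s2$.
\item[(b)] Let the $S_j$ be disjoint, and put $t_j=(|S_j|-n)_+$ and $\kappa_j=\big(\binom{t_j}2-n\big)_+$. Then $\kappa=\sum_j\kappa_j$ and $s=\sum_{j:\kappa_j>0}t_j$.
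\item[(c)] Under the hypotheses of Theorem~\ref{thm:main}(a), the weights $\Lambda=D'$ are exact if the $S_j$ are disjoint or if $s=p-n$.
\item[(d)] Fix $r>d$, $k\ge2$ and $\varepsilon>0$. Draw the $S_j$ independently and uniformly among the $k$-subsets of any pool of $p_0$ features. If $m\binom k2\ge(1+\varepsilon)np_0$, then $\kappa>d$ and $s>d$ with probability tending to one as $p_0\to\infty$.
\end{enumerate}
\end{proposition}

{\bf Disjoint datasets:} The simulations in \cite{cmj} use $r=5$ with $d=1$ or $d=3$. For $d=1$, one dataset with eight features suffices, whereas no fixed number of disjoint datasets with seven features does. For $d=3$, four disjoint datasets with five features each suffice, and three do not.

{\bf Random selection:} Part (d) concerns the selection scheme of \cite{cmj}. It shows that $(1+\varepsilon)(r-d)p_0$ datasets with two features each are enough. With $m=O(p_0)$ random pairs, the expected number of copies of $K_{3,3}$ in $\cE$ is $O(p_0^{-3})$. So for $r\ge3$, with high probability, the cross-covariances required by the linear proximal formula are unavailable. If instead every pair is covered, (b) with $m=1$ applies, because $\kappa$ and $s$ depend only on the graph. The estimator is then exactly minimax once $p>r$ and $\binom{p-n}2>r$.

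{\bf The boundary:} For $d=r=1$, we have $\kappa=|\cE|$. A single recorded pair corresponds to the two-proxy setting of \cite{kp} and lies on the boundary $\kappa=d$. There one must know that there is only one factor. Two recorded pairs remove this need.

\section{Conclusions and discussions}

After a suitable correction, stability of coefficients characterizes causal influence under hidden confounding of any strength, provided that enough pairs of features are recorded together. For at most three candidate causes, the required redundancy is exactly $\kappa>d$.

For $d\ge4$ we leave open the designs with $\kappa>d\ge s$, all of which have $\kappa\le\binom d2$. Our results rely on the diagonal noise covariances in \eqref{eq:sem} and on generic loadings, and the constants can be large near exceptional loadings. We make no claim about the computational cost of finding a minimal fit. The exact level guarantees, like the main theorem of \cite{cmj}, concern population covariances.

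\appendix

\section{Quadratic forms and the original statistic}

\begin{lemma}\label{lem:quad}
Let $\gamma$ satisfy Assumption~\ref{as}(i), and let $Q_1,Q_2$ be nonzero positive semidefinite matrices. For $x>0$,
\[
\PP\left(\frac{\gamma^\top Q_1\gamma}{\tr Q_1}\le x\,\frac{\gamma^\top Q_2\gamma}{\tr Q_2}\right)\le3x^{1/3}.
\]
\end{lemma}

\begin{proof}
By scale invariance we may take $\gamma$ standard Gaussian and both traces equal to one. Then
\[
\EE\exp(-t\gamma^\top Q_1\gamma)=\det(I+2tQ_1)^{-1/2}\le(1+2t)^{-1/2}.
\]
Markov's inequality with $t=1/(2u)$ gives $\PP(\gamma^\top Q_1\gamma\le u)\le2\sqrt u$. The event in the lemma implies $\gamma^\top Q_1\gamma\le x^{2/3}$ or $\gamma^\top Q_2\gamma\ge x^{-1/3}$. These have probabilities at most $2x^{1/3}$ and $x^{1/3}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:old}]
Apply Lemma~\ref{lem:quad} in both orders. A ratio of two nonzero positive semidefinite forms in $\gamma$ then equals the ratio of their traces, times a factor that is bounded away from $0$ and $\infty$ in probability, uniformly in the matrices. With $Q_2=I$, this shows that $\gamma^\top Q_1\gamma\pto0$ if and only if $\tau^2\tr Q_1\pto0$. Taking $Q_1=\bar C^\top\bar C$ proves (a).

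Let $Q=m^{-1}\sum_j(C_j-\bar C)^\top(C_j-\bar C)$. Then $\tr Q=\nu$ and
\[
\cV=\frac{\gamma^\top Q\gamma}{\gamma^\top Q\gamma+\|\beta+\bar C\gamma\|^2}.
\]
If $\bar\beta\pto\beta\ne0$, this tends to zero exactly when $\gamma^\top Q\gamma\pto0$, which proves (b). If $\beta=0$, it is a ratio of forms with traces $\nu$ and $\mu+\nu$, which proves (c).
\end{proof}

\section{Stresses of generic loadings}

Let $f_\cG(U)$ be the vector of entries of $UU^\top$ on the edges of $\cG$. Identify a vector of edge weights with a symmetric matrix $\Omega$. Its inner product with $df_\cG(U)[\dot U]$ is $\tr(\dot U^\top\Omega U)$. Hence
\begin{equation}\label{eq:normal}
\cS(\cG,U)=\big(\operatorname{im}df_\cG(U)\big)^\perp .
\end{equation}
The next lemma is essentially due to Connelly \cite{connelly}. We include a proof.

\begin{lemma}\label{lem:fiber}
Let $f$ be a polynomial map with rational coefficients, let $x$ be generic, and let $f(x')=f(x)$. Then $df(x')$ and $df(x)$ have the same image. Its dimension is the transcendence degree of $\QQ(f(x))$, and it is the maximal rank of $df$.
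\end{lemma}

\begin{proof}
Order the coordinates so that $f_1(x),\dots,f_k(x)$ is a transcendence basis of $\QQ(f(x))$. For $j>k$, choose a nonzero $\pi_j\in\QQ[t_1,\dots,t_k,t_j]$ that vanishes at $f(x)$ and has least degree in $t_j$. Then $\partial_j\pi_j(f(x))\neq0$, so the gradients $\nabla\pi_j(f(x))$ are independent. Since $x$ is generic, $\pi_j\circ f$ vanishes identically. By the chain rule, the image of $df(x')$ lies in the $k$-dimensional space orthogonal to these gradients.

In characteristic zero, there are derivations $\partial^{(1)},\dots,\partial^{(k)}$ of the field $\QQ(x')$ with $\partial^{(i)}(f_j(x))=\mathbf 1\{i=j\}$ for $i,j\le k$. The vectors $\partial^{(i)}(f(x'))=df(x')[\partial^{(i)}x']$ are independent. So the image equals that $k$-dimensional space, for every $x'$ in the fiber. Finally, a minor of $df$ that vanishes at $x$ vanishes identically, so the rank at $x$ is maximal.
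\end{proof}

From now on, Assumption~\ref{as}(ii) holds. Let $B_\perp$ be an orthonormal basis matrix of $\ker B$ with entries algebraic over $\QQ(B)$. Put
\begin{equation}\label{eq:FU}
G=BB^\top,\qquad F=A_OB^\top G^{-1},\qquad U=A_OB_\perp,\qquad\text{so that}\quad A_O=FB+UB_\perp^\top .
\end{equation}
The triple $(B,F,U)$ has as many entries as $L$, and $L$ is algebraic over it. Its entries are therefore algebraically independent. Let $F_a$ be column $a$ of $F$, let $J=(-F,\ I_p)$, and for $I\subseteq[d]=\{1,\dots,d\}$ put
\[
\cS_I=\{\Omega\in\cS(\cE,U):F_a^\top\Omega F_a=0\text{ for all }a\in I\}.
\]

\begin{lemma}\label{lem:cone}
\begin{enumerate}
\item[(a)] The symmetric matrices $\tilde\Omega$ with $\tilde\Omega L=0$ are exactly the matrices $J^\top\Omega J$ with $\Omega$ symmetric and $\Omega U=0$. In particular, $\cS(\cE^+,L)=\{J^\top\Omega J:\Omega\in\cS_{[d]}\}$.
\item[(b)] $\dim\cS_I=(\kappa-|I|)_+$.
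\item[(c)] If $\kappa>d$, then for each $a\in[d]$ some element of $\cS(\cE^+,L)$ has a nonzero $a$th row.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The column space of $L$ is spanned by the columns of $\binom{I_d}{F}$ and $\binom0U$. Let $\Omega=\tilde\Omega_{OO}$. Annihilating the first matrix means $\tilde\Omega_{OX}=-\Omega F$ and $\tilde\Omega_{XX}=F^\top\Omega F$, that is, $\tilde\Omega=J^\top\Omega J$. Annihilating the second then means $\Omega U=0$. The diagonal entries of $\tilde\Omega_{XX}$ are $F_a^\top\Omega F_a$.

(b) The space $\cS_I$ has a basis over the field $\mathbb F_I=\QQ(U,F_a:a\in I)$. For $a\notin I$, the entries of $F_a$ are algebraically independent over $\mathbb F_I$. Thus $F_a^\top\Omega F_a\ne0$ for every basis element $\Omega$. Adding $a$ to $I$ therefore lowers a positive dimension by exactly one.

(c) Let $I=[d]\setminus\{a\}$. By (b), there are linearly independent $\Omega_1,\Omega_2\in\cS_I$ with entries in $\mathbb F_I$. Put $\omega_i(x)=x^\top\Omega_ix$ and
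\[
\Omega=\omega_2(F_a)\Omega_1-\omega_1(F_a)\Omega_2\in\cS_{[d]} .
\]
Then $2\Omega F_a$ is the value at $F_a$ of the polynomial vector $\omega_2\nabla\omega_1-\omega_1\nabla\omega_2$. If this vector vanished identically, $\omega_1/\omega_2$ would be constant on an open ball, contradicting independence. Its coefficients lie in $\mathbb F_I$, so it is nonzero at $F_a$. Row $a$ of $J^\top\Omega J$ contains $-(\Omega F_a)^\top$.
\end{proof}

\begin{lemma}\label{lem:ident}
If $\kappa\le d$, every minimal fit has $\cS(\cE^+,L')=0$. If $\kappa>d$, every minimal fit has a nonzero stress, has exactly $r$ columns, and satisfies $D_x'=D_x$. In that case Definition~\ref{def:stat} returns the matrix $F$ of \eqref{eq:FU} and the space $\cR=\cR(\cE,U)$.
\end{lemma}

\begin{proof}
A minimal fit has at most $r$ columns. Pad it with zero columns so that it has $r$; this does not change its stresses. By \eqref{eq:normal} and Lemma~\ref{lem:fiber},
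\[
\cS(\cE^+,L')=\cS(\cE^+,L).
\]
By Lemma~\ref{lem:cone}, this space has dimension $(\kappa-d)_+$. This proves the claims about the existence of stresses. Now let $\kappa>d$.

Suppose that $L'$ has a zero column. Replace that column by an arbitrary vector $w$ to obtain $L''$. Then $\cS(\cE^+,L'')\subseteq\cS(\cE^+,L')=\cS(\cE^+,L)$. The stress space has its least dimension at the generic point $L$, so equality holds. Every stress of $L$ therefore annihilates every $w$, a contradiction. Hence no padding was needed.

Fix $a\in[d]$. By Lemma~\ref{lem:cone}(c), some column $v$ of a stress has $v_a\ne0$, and $L^\top v=L'^\top v=0$. Row $a$ of $\Sigma$ is fully observed, so
\begin{equation}\label{eq:Dx}
(D_x)_{aa}v_a=(\Sigma v)_a=(D_x')_{aa}v_a .
\end{equation}
Thus $D_x'=D_x$ and $B'B'^\top=G$, and the two definitions of $F$ agree. With $U'=A_O'B'_\perp$, we have
\[
A_OA_O^\top=FGF^\top+UU^\top,\qquad A_O'A_O'^\top=FGF^\top+U'U'^\top .
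\]
So $f_\cE(U')=f_\cE(U)$. Since $U$ is generic, Lemma~\ref{lem:fiber} gives $\cS(\cE,U')=\cS(\cE,U)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

\subsection{Proof of (a) in Theorem~\ref{thm:main}}

By Lemma~\ref{lem:ident}, the procedure does not abstain and $\dim\cR=s$.

{\bf Nondegeneracy.} Let $R$ be a basis matrix of $\cR$ over $\QQ(U)$. We have $P_{ii}>0$ exactly when $R^\top e_i\ne0$. For such an $i$, the matrix $(R^\top F,\ R^\top e_i)$ has rank $d+1$. Indeed, it has this rank for some value of $F$ because $s>d$, and the entries of $F$ are algebraically independent over $\QQ(U)$.

If $Mx=0$, then $R^\top FD_xx=0$, so $x=0$. Thus $M$ has rank $d$. If $\Pi_{ii}=P_{ii}>0$, then the projection $P-\Pi$ annihilates $e_i$, so $Pe_i=Mx$ for some $x$. This gives $\Lambda_{ii}R^\top e_i=R^\top FD_xx$, which is impossible. Hence $\delta>0$.

{\bf Elimination of the confounding.} Put $\zeta=B^\top\beta+A^\top\gamma$. The model gives
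\begin{equation}\label{eq:T}
T_X=B\zeta+D_x\beta,\qquad T_O=A_O\zeta+D\gamma_O .
\end{equation}
By \eqref{eq:FU},
\[
FT_X-T_O=FD_x\beta-UB_\perp^\top\zeta-D\gamma_O .
\]
Since $\cR\subseteq\ker U^\top$, we have $P\Lambda^{-1}U=0$. With $\Delta=\Lambda^{-1}D$, it follows that
\begin{equation}\label{eq:lin}
y=M\beta-P\Delta\gamma_O .
\end{equation}
This proves (i), because $M^+P=M^+$.

{\bf The null law.} For every $\beta$, equation \eqref{eq:lin} gives
\begin{equation}\label{eq:pivot}
\frac{\|y-M\tilde\beta\|^2}{\|y-M\beta\|^2}
=\frac{\gamma_O^\top\Delta(P-\Pi)\Delta\gamma_O}{\gamma_O^\top\Delta P\Delta\gamma_O}.
\end{equation}
For $\beta=0$ the left side is $\cV^*$. The right side depends on $\gamma$ only through $\gamma_O/\|\gamma_O\|$, which is uniform on the unit sphere of $\RR^p$. Since $\Delta$ is diagonal, the trace of the numerator matrix is at least $\delta$ times that of the denominator matrix. Lemma~\ref{lem:quad} then gives the bound in (ii).

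With exact weights, $P\Delta=P$. We may take $\gamma_O$ standard Gaussian. The projections $P-\Pi$ and $\Pi$ are orthogonal to each other and have ranks $s-d$ and $d$, so \eqref{eq:pivot} has the stated Beta law.

{\bf Limits.} Put $u=\|P\Delta\gamma_O\|$. Then $\|\tilde\beta-\beta\|^2\le u^2/\lambda_{\min}(M^\top M)$. If $u<\|M\beta\|$, we also have
\[
\cV^*\le\frac{u^2}{(\|M\beta\|-u)^2}.
\]
In (iii) we have $u=O_p(\tau)$, and in (iv) we have $u^2=O_p(s\tau^2)$. This proves the claims about $\tilde\beta$, and those about $\cV^*$ for $\beta\ne0$. For $\beta=0$, part (ii) excludes $\cV^*\pto0$ in (iii), and gives $\EE(1-\cV^*)=d/s\to0$ in (iv). \qed

\subsection{Proof of (b) in Theorem~\ref{thm:main}}

{\bf Step 1: a continuous family of generic fits.} Consider the map
\[
\Phi(L')=\big(f_{\cE^+}(L'),\ (L'L'^\top)_{11}\big).
\]
As in \eqref{eq:normal}, it is a submersion at $L'$ if no nonzero symmetric $\tilde\Omega$, supported on $\cE^+$ and the entry $(1,1)$, satisfies $\tilde\Omega L'=0$.

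If $\kappa<d$, put $L^0=L$. By Lemma~\ref{lem:cone}, such matrices correspond to $\cS_{[d]\setminus\{1\}}=0$. If $\kappa=d$, put $L^0=(L,\ ce_1)$ with $0<c^2<(D_x)_{11}$. Then $\tilde\Omega L^0=0$ forces $\tilde\Omega e_1=0$, and hence $\tilde\Omega\in\cS(\cE^+,L)=0$. In both cases $\Phi$ is a submersion at $L^0$, and $f_{\cE^+}(L^0)=f_{\cE^+}(L)$.

Append coordinate functions to $\Phi$ to obtain a polynomial local diffeomorphism $\Psi$ at $L^0$. Keep its $f_{\cE^+}$ coordinates equal to $f_{\cE^+}(L)$, and draw the others uniformly from a small box around their values at $L^0$. This defines a random $L'$ near $L^0$.

Since $L$ has no nonzero stress, Lemma~\ref{lem:fiber} shows that the entries of $f_{\cE^+}(L)$ are algebraically independent. Almost surely, so are all entries of $\Psi(L')$, and hence $L'$ is generic. For a small box, $B'$ has rank $d$ and the numbers $\Sigma_{ii}-(L'L'^\top)_{ii}$ are positive. Taking them as noise variances gives a random fit $\theta'$ for which $\lambda'=(D_x')_{11}$ has a density.

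{\bf Step 2: the hidden part.} Let $\theta'$ be this fit or $\theta$ itself, let $\beta=be_1$, and let $q\ge2(p+d)$. Give $d$ hidden features the loading matrix $B'$. Give each of the other $q'=q-p-d$ hidden features the loading row $\sqrt{q/q'}\,e_1^\top B'$. Let all hidden features have unit noise variance. For fixed $\sigma_y^2$ this hidden part is bounded, and
\[
A_H^\top\gamma_H=B'^\top(\xi e_1+q^{-1/2}g_0),\qquad \gamma_O=q^{-1/2}g_1,
\]
where $\xi$ and $g=(g_0,g_1)$ are independent standard Gaussians.

The matrix $K'=L'L'^\top+\diag(0,D')$ is positive definite because $B'$ has rank $d$. The column $\Sigma e_1$ is observed, so it is common to all fits. Substituting in \eqref{eq:T} gives
\begin{equation}\label{eq:scales}
T=z\,\Sigma e_1-w\,e_1+q^{-1/2}h,\qquad (z,w,h)=(b+\xi,\ \lambda'\xi,\ K'g).
\end{equation}
Also,
\[
\Var(Y)=\|\zeta\|^2+\lambda'b^2+\gamma_O^\top D'\gamma_O+\|\gamma_H\|^2+\sigma_y^2=\upsilon+o_p(1),
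\]
where $\upsilon=z^2(\Sigma_{11}-\lambda')+\lambda'b^2+1+\sigma_y^2$. The remainder does not involve $\sigma_y^2$.

{\bf Step 3: two mixtures.} We use the following priors, each with independent components.
\begin{itemize}
\item Alternative: $\theta'=\theta$, $b\sim\cN(0,1)$, and $\sigma_y^2\sim\operatorname{Exp}(1)$.
\item Null: $\theta'$ as in Step 1, $b=0$, and $\sigma_y^2\sim t+\operatorname{Exp}(1)$ for a constant $t>0$.
\end{itemize}
Let $Q_1$ and $Q_0$ be the respective laws of $(z,w,h,\upsilon)$. Neither depends on $q$.

Write $\lambda=(D_x)_{11}$. The law $Q_1$ has a density that is positive on
\[
\mathcal A=\{\upsilon>z^2(\Sigma_{11}-\lambda)+\lambda(z-w/\lambda)^2+1\}.
\]
Under the null, $(z,w)=(\xi,\lambda'\xi)$ has a density, and $(h,\upsilon)$ has a density given $(\theta',\xi)$. So $Q_0$ is absolutely continuous. Its restriction to $\mathcal A$ is therefore absolutely continuous with respect to $Q_1$. Choose $t$ so large that $Q_0(\mathcal A)>1-\varepsilon$.

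Shifting an $\operatorname{Exp}(1)$ variable by $x$ changes its law by at most $\min(1,|x|)$ in total variation. Hence replacing $\Var(Y)$ by $\upsilon$ changes the expectation of $\phi_q$ by $o(1)$ under either mixture. After this replacement, \eqref{eq:scales} makes $\phi_q$ the same function $\psi_q$ of $(z,w,h,\upsilon)$ under both.

The assumption on $\phi_q$ and dominated convergence give $\int(1-\psi_q)\,dQ_1\to0$. By absolute continuity, $\int_{\mathcal A}(1-\psi_q)\,dQ_0\to0$. The rejection probability under the null mixture thus has limit inferior greater than $1-\varepsilon$. By the reverse Fatou lemma, $\limsup_q\EE\phi_q\ge1-\varepsilon$ for some fixed $(\theta',\sigma_y^2)$ with generic loadings.

Finally, suppose that $\check\beta_q$ were consistent for all these models. Then $\check\beta_q\pto0$ under the null mixture, which does not depend on the test. For $c_q\to0$ slowly enough, the test $\mathbf 1\{\|\check\beta_q\|>c_q\}$ has rejection probability tending to zero under that mixture. Its power tends to one for each $\beta\ne0$. This contradicts the previous paragraph with $\varepsilon=1/2$. \qed

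\section{Proof of Theorem~\ref{thm:minimax}}

Draw $\beta\sim\cN(0,t^2I_d)$ and, independently, $\sigma_y^2$ uniformly on $[1,1+K]$. Give $r$ hidden features the loading matrix $(t\sqrt q/\rho)I_r$ and the others zero loadings, all with unit noise variance. Then $\eta=A_H^\top\gamma_H\sim\cN(0,t^2I_r)$ and
\[
T=\Sigma\binom{\beta}{\gamma_O}+L\eta .
\]
The variable $\Var(Y)-\sigma_y^2$ is a function of $(\beta,\gamma)$ with finite mean. So, for fixed $t$, the laws of $(\beta,T,\Var(Y))$ and $(\beta,T,\sigma_y^2)$ differ by $O(1/K)$ in total variation.

Given $(T,\sigma_y^2)$, the vector $\beta$ is Gaussian with a nonrandom covariance $V_t$. By Anderson's inequality \cite{anderson}, a Gaussian law gives a ball of fixed radius the largest mass when the ball is centered at the mean. The Bayes risk for the loss $\min(\|\cdot\|^2,c)$ is therefore $\EE\min(\|\cN(0,V_t)\|^2,c)$. Letting $K\to\infty$ and then $c\to\infty$ shows that the worst-case risk is at least $\tr V_t$.

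For $x\in\RR^d$, the best predictor of $x^\top\beta$ is linear in $T$, so
\[
x^\top V_tx=\min_w\Big\{t^2\|x-(\Sigma w)_X\|^2+t^2\|L^\top w\|^2+\frac{\rho^2}q\|(\Sigma w)_O\|^2\Big\}.
\]
This is nondecreasing in $t$, and we may assume that it stays bounded. The minimizers are then bounded as $t\to\infty$, because $\Sigma$ is invertible. Any limit point satisfies $L^\top w=0$, $D_xw_X=x$ and $(\Sigma w)_O=Dw_O$. Hence
\begin{equation}\label{eq:min}
\lim_{t\to\infty}x^\top V_tx\ \ge\ \frac{\rho^2}q\min\big\{\|Dv\|^2:A_O^\top v=-B^\top D_x^{-1}x\big\}=\frac{\rho^2}q\,x^\top\Gamma x .
\end{equation}
Summing over the standard basis gives the lower bound.

Now let $\kappa>d$ and $s=p-n>d$. Then $\cR=\ker U^\top$, which has full support, and $\Lambda=D$ by Proposition~\ref{prop:design}(c). By \eqref{eq:FU}, the constraint in \eqref{eq:min} says that $u=Dv$ lies in $D\cR$ and satisfies $M^\top u=-x$. The least value of $\|u\|^2$ is $x^\top(M^\top M)^{-1}x$. Thus $\Gamma=(M^\top M)^{-1}$, and Theorem~\ref{thm:main}(a)(i) gives equality. \qed

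\section{Remaining proofs}

\subsection{Proof of Theorem~\ref{thm:test}}

If $\kappa\le d$ or $s\le d$, the procedure abstains by Lemma~\ref{lem:ident}, and there is nothing to prove. Otherwise the same lemma shows that it recovers $r$. The confidence set misses $\beta$ exactly when the ratio \eqref{eq:pivot} is less than $x_\alpha$. By Theorem~\ref{thm:main}(a)(ii) and Proposition~\ref{prop:design}(c), this has probability at most $\alpha$. Taking $\beta=0$ gives the level. The claim about power follows from Theorem~\ref{thm:main}(a)(iii), since $x_\alpha>0$ is fixed. \qed

\subsection{Proof of Proposition~\ref{prop:sample}}

By the proof of Lemma~\ref{lem:fiber}, the gradients $\nabla\pi_j(f_{\cE^+}(L))$ form a basis of $\cS(\cE^+,L)$. They are polynomials in the observed entries of $\Sigma$. In \eqref{eq:Dx} we may take $v$ to be a column of one of these basis elements. So $D_x$, $G$, $F$ and $f_\cE(U)$ are rational functions of the observed entries.

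The same argument gives a rational basis of $\cS(\cE,U)$, and $s$ columns of its elements form a basis matrix $R$ of $\cR$. Therefore $P=RR^+$, $M$ and $\mathcal K=M^+(F,\ -I_p)$ are rational, with denominators that are nonzero at the truth. The polynomials $\pi_j$ and the choices of columns work for all generic points, since the same rational polynomials vanish at all of them. The sample covariances have error $O_p(\ell^{-1/2})$ by Chebyshev's inequality, and $T=O_p(1)$. Local Lipschitz continuity of $\mathcal K$ completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:design}}

(a) The equation $\Omega U=0$ imposes at most $np$ linear conditions on $|\cE|$ unknowns. For the upper bound, take a basis matrix $R$ of $\cR(\cE,U)$ in which $s$ rows form $I_s$. Every stress equals $R\Xi R^\top$, where $\Xi$ is a principal submatrix of that stress. So $\Xi$ is symmetric with zero diagonal, and $\kappa\le\binom s2$.

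(b) The spaces $\cS$ and $\cR$ are direct sums over the sets, so consider one set $S$. If $|S|\le n$, the rows of $U_S$ are independent and there is no nonzero stress. Otherwise let $t=|S|-n$ and write $U_S=\binom{U_1}{U_2}$ with $U_2$ square. Then $\ker U_S^\top$ has the basis matrix
\[
K=\binom{I_t}{E},\qquad E=-U_2^{-\top}U_1^\top .
\]
The matrix $E$ is generic, because $(E,U_2)$ determines $U_S$ polynomially and has equally many entries. The stresses are the matrices $K\Xi K^\top$, where $\Xi$ is symmetric with zero diagonal and $c^\top\Xi c=0$ for each of the $n$ rows $c^\top$ of $E$. As in Lemma~\ref{lem:cone}(b), each row lowers a positive dimension by one. The dimension is thus $\big(\binom t2-n\big)_+$.

Suppose that it is positive. The matrix $\Xi_0=\mathbf 1\mathbf 1^\top-I_t$ is invertible and indefinite, with zero diagonal. A real quadratic form that vanishes on the null cone of a nondegenerate indefinite form is a multiple of that form. Since $n\le\binom t2-1$, we can therefore choose $n$ points on the null cone of $\Xi_0$ that impose independent conditions on $\Xi$.

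Take these points as the rows of $E$. The linear system has full row rank there, so it has an invertible solution for every nearby $E$. This includes some generic $E$, and hence the same holds for all generic $E$. So the columns of the stresses span $\ker U_S^\top$, which has dimension $t$.

(c) Suppose that $v\in\cR$ has $v_i\ne0$ and is supported on $i$ and its neighbors. By Lemma~\ref{lem:ident}, $U^\top v=U'^\top v=0$. Entry $i$ of $(\Sigma_{OO}-FGF^\top)v$ uses only observed entries of $\Sigma$, so it equals both $D_{ii}v_i$ and $D'_{ii}v_i$. It suffices to find such a $v$ for each $i$ in the support of $\cR$.

For disjoint sets, the direct sum in (b) provides it. If $s=p-n$, then $\cR=\ker U^\top$. For $i$ in the support, some stress has a nonzero $i$th row. This row is a linear dependence among the rows of $U$ indexed by neighbors of $i$, so $i$ has more than $n$ neighbors. Any $n$ rows of $U$ form a basis of $\RR^n$. Expressing row $i$ through the rows of $n$ neighbors gives $v$.

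(d) Adding datasets cannot decrease $\kappa$, so take the least admissible $m$, which is $O(p_0)$. The expected number of coincidences between pairs from different sets is $\binom m2\binom k2^2/\binom{p_0}2=O(1)$. Hence $|\cE|\ge m\binom k2-O_p(1)$. By (a), $\binom s2\ge\kappa\ge\varepsilon np_0-O_p(1)$. \qed

\subsection{Fewer factors than causes}\label{apd:small}

Let $1\le r<d$, let $p\ge r$, and let $L$ be generic. Estimation then needs no jointly recorded pairs. The observed matrix $\Sigma_{OX}=A_OB^\top$ has rank $r$ and kernel $\ker B^\top$. This kernel contains a vector $v$ without zero entries, and $D_xv=\Sigma_{XX}v$ determines $D_x$. This determines $B$ up to an orthogonal transformation of the factors. Then $\Sigma_{OX}$ determines $A_O$, and the variances of $W_O$ determine $D$. By \eqref{eq:T}, the estimator
\[
D_x^{-1}\big(T_X-B(D^{-1}A_O)^+D^{-1}T_O\big)
\]
has error $-D_x^{-1}B(D^{-1}A_O)^+\gamma_O$. Its mean squared error given $\tau$ is $\tau^2\tr\Gamma$, for every hidden part.

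\end{document}
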